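# Tight Loss Estimates Exist for Every Algorithm, If the Noise Is Right

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $\theta\in\mathbb R^n$ is observed once in i.i.d. noise, and a known algorithm is fitted to the observation. Can its squared error be estimated from the same data, uniformly over $\theta$? Stein's formula does this for sufficiently smooth algorithms, while randomized methods assess the algorithm on a noisier data set. We settle the question for arbitrary algorithms. (1) Under Gaussian noise, every measurable algorithm has a uniformly consistent loss estimate. At any fixed small accuracy, the optimal failure probability for the worst algorithm is $\Theta(\log n/\sqrt n)$. (2) For noise with a positive density and finite variance, every algorithm has such an estimate if and only if the characteristic function of the noise has no simple real zero. Positivity cannot be dropped. The proofs build on the indistinguishability argument that Gastpar, Nachum, Shafer and Weinberger used to rule out tight generalization bounds.

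## 1 Introduction

Fixed-design regression and denoising share the model
$$Y=\theta+Z,$$
where $\theta\in\mathbb R^n$ is unknown and the coordinates of $Z$ are i.i.d. with a known law. An algorithm $\mathcal A$ returns a fit $\mathcal A(Y)$ and incurs the loss
$$L_\theta(Y)=\tfrac1n\|\mathcal A(Y)-\theta\|^2 .$$
A user who wants to report the quality of the fit, or to choose between two fits, needs to know this number. Without assumptions on $\theta$, no coordinate can be held out to validate the others.

For Gaussian noise, the classical solution is Stein's unbiased risk estimate [3], which corrects the training error by the divergence of $\mathcal A$. Its error is $O(n^{-1/2})$ for algorithms with bounded Lipschitz constant and bounded risk [4]. However, it requires weak differentiability. Best subset selection, regression trees and least squares over nonconvex sets are all discontinuous.

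A long line of work seeks to remove this requirement [5–9]. The general-purpose methods add artificial noise to $Y$. Their guarantees then concern the algorithm run on perturbed data, and returning to the actual fit takes further assumptions. This leaves a basic question open.

> **Question 1.** Under Gaussian noise, can the loss of every algorithm be estimated consistently from the data it was fitted to, uniformly over $\theta$?

There is good reason to expect a negative answer. In noiseless classification, Gastpar, Nachum, Shafer and Weinberger [1] exhibit algorithms whose loss cannot be estimated, even by someone who knows the algorithm. Their sample is a linear system over a finite field that is one equation short of determining the truth. The algorithm picks a solution, and nothing in the data reveals whether it picked the right one. Error-correcting codes create similar situations in additive noise, which raises a second question.

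> **Question 2.** For which noise distributions can the loss of every algorithm be estimated?

## 2 Our Contributions

Table 1 summarizes the answers. Formal statements are in Sections 5 and 6, and the appendices contain the proofs.

| Noise | Is every algorithm estimable? | Result |
|---|---|---|
| Gaussian | Yes, with optimal failure probability $\Theta(\log n/\sqrt n)$ | Theorems 1, 2 |
| Positive density, no simple zero | Yes | Theorem 3 |
| Some simple zero | No | Theorem 3 |
| Bounded support, no simple zero | Not always | Theorem 4 |

*Table 1: When can all algorithms be assessed on their own data? Zeros refer to the characteristic function of the noise.*

### 2.1 Gaussian Noise

The answer to Question 1 is positive.

**Theorem (Informal Version of Theorems 1 and 2).** *Under Gaussian noise, the loss of any algorithm can be estimated to any fixed accuracy, except with probability $O(\log n/\sqrt n)$. At small accuracy this order cannot be improved, even for least squares over a finite set.*

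The idea we take from [1] is that, given the data, the truth is indistinguishable from a draw from the posterior. Loss estimation therefore fails when the posterior is split between signals on which the algorithm has different losses. By minimax duality, such splits are the only obstruction.

We show that Gaussian noise makes them rare for *every* prior. A little extra information would resolve a split and sharply reduce the Bayes error. But the Bayes error cannot fall that fast, because nearby noise levels are statistically indistinguishable. In the other direction, a random code at capacity produces splits as often as this argument permits.

### 2.2 Other Noise Distributions

For positive densities with finite variance, we answer Question 2 completely.

**Theorem (Informal Version of Theorem 3).** *Every algorithm is estimable if and only if the characteristic function of the noise has no simple real zero.*

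Laplace noise, logistic noise, and Student noise with more than two degrees of freedom all qualify. An equal mixture of two Gaussians with the same variance and different means does not.

## 3 Related Work

The notion of algorithm-dependent estimability is due to [1]. The sequel [2] characterizes it by a conditional variance, and our Lemma 1 is a worst-case counterpart of that characterization. The finite-field construction in Theorem 4 is adapted from [1].

The closest positive results concern the probability of a data-dependent event, given i.i.d. samples. Feldman, Kale, Raman, Talwar and Tewari [10] formulate this problem. Feldman, Kale, Majid and Talwar [11] approach it through sample amplification [12], and their treatment includes Gaussians with known covariance. Our Lemma 2 rests on the principle behind amplification, that slightly more informative data can be statistically indistinguishable from the given data. We claim no priority for that principle, and the qualitative Gaussian conclusion may overlap with consequences of [11]. To our knowledge, the optimal failure probability, the Gaussian lower bounds and the characterization of noise distributions are new.

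Appendix A credits further work and the tools we borrow.

## 4 Preliminaries

| Symbol | Meaning |
|---|---|
| $\varphi$ | the density of one noise coordinate |
| $\sigma^2$ | the second moment $\mathbb E Z_1^2$, always assumed finite |
| $\hat\varphi(\omega)=\mathbb E e^{i\omega Z_1}$ | the characteristic function |
| $\mathcal A:\mathbb R^n\to\mathbb R^n$ | an algorithm, meaning any Borel map |
| $r(y)=\lVert\mathcal A(y)-y\rVert/\sqrt n$ | the root mean squared training error |
| $\mathcal E:\mathbb R^n\to\mathbb R$ | a Borel loss estimator, which may depend on $\mathcal A$ and $\varphi$ |

A *simple zero* is a real $\omega$ with $\hat\varphi(\omega)=0\neq\hat\varphi'(\omega)$. A *direction rule* is a Borel map $u$ from $\mathbb R^n$ to its unit sphere. The letters $c,C$ denote positive constants that may change between occurrences.

**Definition 1 (estimability).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-estimable* if some $\mathcal E$ satisfies
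$$\mathbb P_\theta\Big(|\mathcal E(Y)-L_\theta(Y)|>\varepsilon\,(1+r(Y))\Big)\le\delta\qquad\text{for all }\theta\in\mathbb R^n .$$
Let $\delta_n(\varepsilon)$ be the infimum of the $\delta$ for which every algorithm on $\mathbb R^n$ is $(\varepsilon,\delta)$-estimable.

The observable factor $1+r(Y)$ sets the scale, since the output of $\mathcal A$ may be arbitrarily large. For least squares over a set containing $\theta$, we have $r(Y)\le\|Z\|/\sqrt n\approx\sigma$.

**Note.** The target is the realized loss. Its expectation is not estimable in general. For example, let $\mathcal A$ add $\mathbf 1\{y_1>0\}$ to every coordinate of $y$. Under Gaussian noise, its expected losses at $\theta=0$ and $\theta=e_1$ differ by a constant, but these two signals cannot be reliably distinguished.

## 5 Under Gaussian Noise, Every Algorithm Is Estimable

In this section $Z\sim N(0,I_n)$.

**Theorem 1.** *There is an absolute constant $C$ such that for all $n\ge2$ and $\varepsilon\in(0,1]$,*
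$$\delta_n(\varepsilon)\le C\min\left\{\frac{\ln n}{\varepsilon^4\sqrt n},\ \frac1{\varepsilon^2n^{1/4}}\right\}.$$
*Moreover, for every direction rule $u$ there is a statistic $T$ with*
$$\sup_\theta\mathbb E_\theta\big(T(Y)-\langle u(Y),\theta\rangle\big)^2\le3n^{3/4}.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all large $n$.*

1. *Least squares over some finite subset of $\mathbb R^n$ is not $(1/25,\ c\ln n/\sqrt n)$-estimable.*
2. *Some algorithm with $r\equiv1$ is not $(cn^{-1/6},\ c)$-estimable.*

*In particular, $\delta_n(\varepsilon)=\Theta(\ln n/\sqrt n)$ for every fixed $\varepsilon\in(0,1/25]$.*

### 5.1 Discussion of Theorems 1 and 2

**Choosing between algorithms.** Given $K$ arbitrary algorithms, select the one minimizing $\mathcal E_k(Y)+\varepsilon(1+r_k(Y))$. By a union bound, its loss is at most
$$\min_k\{L_{k,\theta}(Y)+2\varepsilon(1+r_k(Y))\}$$
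with probability $1-O(K\ln n/(\varepsilon^4\sqrt n))$. No data are held out and no noise is added.

**Inference after selection.** Scheffé's interval [15] covers any data-dependent contrast $\langle u(Y),\theta\rangle$ with half-width of order $\sqrt n$. If the selection rule is known, Theorem 1 gives a recentered interval of half-width $O(n^{3/8})$ at any fixed confidence level, however complicated the rule is.

**The cost of discontinuity.** By Item 2 of Theorem 2, the $n^{-1/2}$ accuracy of Stein's estimate cannot be extended to all algorithms by any method.

## 6 For Positive Densities, the Characteristic Function Decides

**Theorem 3.** *Suppose that $\varphi>0$ almost everywhere. The following are equivalent.*

1. *$\delta_n(\varepsilon)\to0$ for every $\varepsilon>0$.*
2. *$\hat\varphi$ has no simple zero.*

*If $\omega$ is a simple zero, then $\liminf_n\delta_n(\varepsilon)\ge1/2$ for all $\varepsilon<|\hat\varphi'(\omega)|/2$. This last statement does not require positivity.*

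The two hypotheses play different roles. Positivity makes a shift of one random coordinate undetectable, which forces posterior means to be insensitive to such shifts. The condition on zeros supplies an approximate Stein identity, which turns this insensitivity into small posterior correlations.

### 6.1 A Finite-Field Obstruction for Bounded Noise

Without positivity, the obstruction of [1] can survive.

**Theorem 4.** *There is a continuous, compactly supported density $\varphi$ such that $\hat\varphi$ has no simple zero, and yet $\delta_n(1/20)\ge1/40$ for all large $n$.*

In this example, the data reveal a linear system over $\mathbb F_5$. With constant probability it has a few admissible solutions, all equally likely. In the Gaussian code of Theorem 2, by contrast, the log-likelihood of the truth fluctuates on the scale $\sqrt n$, so it is rarely balanced against its competitors.

## 7 Conclusions

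Under Gaussian noise, an algorithm needs neither smoothness nor stability for its loss to be estimable. For positive noise densities with finite variance, whether this remains true is determined by a one-dimensional Fourier condition.

Two matters are not settled here. First, at constant confidence we only place the best Gaussian accuracy between the orders $n^{-1/6}$ and $n^{-1/8}$. Second, our estimators come from a minimax theorem and use the whole map $\mathcal A$, so we make no claim about efficient computation.

## Appendix A: Further Related Works

Extensions of Stein's formula to certain discontinuous algorithms appear in [13, 14]. They contain boundary terms that depend on the unknown signal. Stein identities for infinitely divisible noise are studied in [16].

It is known that posterior correlations become small after a suitable amount of side information is revealed [17, 18]. We need this conclusion at one prescribed noise level, without side information. The relation between posterior variance and the derivative of the Bayes error is classical [19].

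The change of measure and Berry–Esseen estimates in Lemma 4 follow finite-blocklength coding theory [20]. Lemma 5 is a case of the Beurling–Pollard theorem [21], and we include the standard argument.

## Appendix B: Reduction to a Bayesian Problem

Write $\mathcal A(y)-y=\sqrt n\,r(y)u(y)$ for a direction rule $u$. Then
$$L_\theta(Y)=r(Y)^2+\frac{2r(Y)}{\sqrt n}\langle u(Y),Z\rangle+\frac{\|Z\|^2}n. \tag{1}$$
Given a statistic $T$, set $\mathcal E=r^2+2rT/\sqrt n+\sigma^2$. Its failure probability in Definition 1 is at most
$$\mathbb P_\theta\Big(|T-\langle u,Z\rangle|>\frac{\varepsilon\sqrt n}2\Big)+\mathbb P\Big(\Big|\frac{\|Z\|^2}n-\sigma^2\Big|>\varepsilon\Big). \tag{2}$$
The second term tends to zero, and is at most $2/(n\varepsilon^2)$ for standard Gaussian noise. It therefore suffices to estimate $\langle u,Z\rangle$.

**Lemma 1.** *Let $\ell(t)=t^2$, or $\ell(t)=(|t|-x)_+$ with $x>0$. Suppose that for every finitely supported prior on $\theta$, some statistic $T$ has $\mathbb E\,\ell(T-\langle u,Z\rangle)\le\beta$. Then for every $\beta'>\beta$, some statistic $T$ has*
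$$\sup_\theta\mathbb E_\theta\,\ell(T-\langle u,Z\rangle)\le\beta'.$$

*Proof.* Clipping $T$ to $[-b,b]$ increases its risk by at most $\mathbb E[\ell(2\|Z\|)\mathbf 1\{\|Z\|>b\}]$. Choose $b$ to make this smaller than $\beta'-\beta$.

The set $\mathcal T=\{T\in L^\infty(\mathbb R^n):|T|\le b\}$ is convex and weak-* compact. Each risk $R_\theta(T)=\mathbb E_\theta\ell(T-\langle u,Z\rangle)$ is convex and norm continuous on $L^2(\mathbb P_\theta)$, hence weakly lower semicontinuous there. Since $\mathbb P_\theta$ has a density, weak-* convergence in $\mathcal T$ implies weak convergence in $L^2(\mathbb P_\theta)$. So $R_\theta$ is lower semicontinuous on $\mathcal T$.

Fan's theorem [22] states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Apply it to $(T,\pi)\mapsto\sum_\theta\pi(\theta)R_\theta(T)$, with $\pi$ finitely supported, and take a Borel representative of the minimizer. ∎

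## Appendix C: Proof of Theorem 1

Fix a finitely supported prior. For $\tau>0$, let $V=\theta+W/\sqrt\tau$ be an additional observation, with $W\sim N(0,I_n)$ independent of $(\theta,Z)$. It is used only in the analysis.

**Lemma 2.** $\ \mathbb E\big\|\mathbb E[\theta\mid Y,V]-\mathbb E[\theta\mid Y]\big\|^2\le5\tau n^{3/2}.$

*Proof.* Let $a_s(y)$ be the posterior mean given $\theta+\sqrt sZ=y$, and let $g_s$ be the $N(0,sI_n)$ density. The Bayes error is
$$M(s)=\int\sum_\theta\pi(\theta)\,\|\theta-a_s(y)\|^2g_s(y-\theta)\,dy .$$
Differentiate the integrand in $s$. The term involving $\partial_sa_s$ vanishes, because $a_s(y)$ minimizes the sum. Since $a_s$ is bounded, we may differentiate under the integral, and
$$M'(s)=\frac1{2s}\mathbb E\big[\|\theta-a_s\|^2(\|Z\|^2-n)\big].$$
We have $a_s-\theta=\sqrt s\,(Z-\mathbb E[Z\mid\theta+\sqrt sZ])$, so $\mathbb E\|\theta-a_s\|^4\le16s^2n(n+2)$. By Cauchy–Schwarz,
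$$M'(s)\le2\sqrt{n(n+2)}\sqrt{2n}\le5n^{3/2}.$$
The statistic $(Y+\tau V)/(1+\tau)$ is sufficient for $(Y,V)$ and has noise variance $1/(1+\tau)$. By orthogonality, the quantity in the lemma equals $M(1)-M(1/(1+\tau))\le5\tau n^{3/2}$. ∎

**Lemma 3.** *Let $X=\langle u(Y),\theta-\mathbb E[\theta\mid Y]\rangle$. For $n\ge 2$ and $0<x\le\sqrt n$,*
$$\mathbb EX^2\le\sqrt5\,n^{3/4},\qquad\mathbb E(|X|-x)_+\le\frac{Cn^{3/2}\ln n}{x^3}.$$

*Proof.* Put $\hat X=\mathbb E[X\mid Y,V]$. Lemma 2 gives $\mathbb E\hat X^2\le5\tau n^{3/2}$. The variable
$$U=\langle u(Y),V-\mathbb E[\theta\mid Y]\rangle=X+G/\sqrt\tau$$
is a function of $(Y,V)$, and $G=\langle u(Y),W\rangle$ is standard normal and independent of $(\theta,Y)$.

Let $v=\mathbb E[X^2\mid Y]$. Then $\mathbb E[\hat XU\mid Y]=v$ and $\mathbb E[U^2\mid Y]=v+1/\tau$. Conditional Cauchy–Schwarz gives $\mathbb E[\hat X^2\mid Y]\ge\tau v^2/(1+\tau v)$. Take expectations, divide by $\tau$, and let $\tau\downarrow0$. This yields $\mathbb Ev^2\le5n^{3/2}$, which implies the first claim.

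For the second claim, take $\tau=64\ln n/x^2$. The event $F=\{|U-X|>x/4\}$ is independent of $X$ and has probability $\eta\le n^{-2}$. Define
$$H=\operatorname{sign}(U)\mathbf 1\{|U|>x/2\},\qquad S=\mathbb E\big[|X|\,\mathbf 1\{H\ne0\}\mathbf 1_{F^c}\big].$$
On $F^c$, the condition $H\neq0$ implies $XH=|X|\ge x/4$, and $|X|>x$ implies $H\ne0$. Using also $\mathbb E|X|\le\sqrt n$, we obtain
$$\mathbb E[XH]\ge S-\eta\sqrt n,\qquad\mathbb EH^2\le\frac{4S}x+\eta,\qquad S\ge(1-\eta)\,\mathbb E(|X|-x)_+ .$$
On the other hand,
$$\mathbb E[XH]=\mathbb E[\hat XH]\le\frac2x\mathbb E\hat X^2+\frac x8\mathbb EH^2\le\frac{10\tau n^{3/2}}x+\frac S2+\frac{x\eta}8 .$$
Hence $S\le20\tau n^{3/2}/x+3n^{-3/2}$. Since $x\le\sqrt n$, the claim follows. ∎

*Proof of Theorem 1.* The statistic $\langle u,\mathbb E[Z\mid Y]\rangle$ estimates $\langle u,Z\rangle$ with error $X$, and the bounds of Lemma 3 do not depend on the prior.

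Apply Lemma 1 with $\ell(t)=(|t|-x)_+$ and $x=\varepsilon\sqrt n/4$. By Markov's inequality, the first term of (2) is at most $Cn^{3/2}\ln n/x^4$. This gives the first bound on $\delta_n(\varepsilon)$.

Apply Lemma 1 with $\ell(t)=t^2$ to obtain $T_0$ with $\sup_\theta\mathbb E_\theta(T_0-\langle u,Z\rangle)^2\le3n^{3/4}$. Markov's inequality and (2) give the second bound. Finally, $T=\langle u,Y\rangle-T_0$ estimates $\langle u,\theta\rangle$ with the same mean squared error. ∎

## Appendix D: Proof of Theorem 2

Draw a code $w_1,\dots,w_M$ i.i.d. from $N(0,I_k)$, where $M-1=\lceil2^{k/2}\rceil$. Let $\theta$ be a uniformly chosen codeword and $Y=\theta+Z$. Let $\hat w$ be the codeword nearest to $Y$, and let $p$ be its posterior probability given $Y$ and the code. Call an outcome *bad* if
$$\big|\|Z\|^2-k\big|>k/24\qquad\text{or}\qquad0<\|\hat w-\theta\|^2<k/6 .$$

**Lemma 4.** *There is $\gamma\in(0,1/2)$ such that for all large $k$, averaging also over the code:*

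- *(a)* $\mathbb E[p\,\mathbf 1\{p\le1-\gamma\}]\ge\gamma\ln k/\sqrt k$;
- *(b)* $\mathbb P(\gamma\le p\le1-\gamma)\ge\gamma/\sqrt k$;
- *(c)* $\mathbb P(\text{bad})\le e^{-\gamma k}$.

*Proof.* By symmetry, take $\theta=w_1$. Let $g_s$ be the $N(0,sI_k)$ density, and put
$$\iota_j=\ln\frac{g_1(Y-w_j)}{(M-1)\,g_2(Y)} .$$
The posterior weights of the codewords are proportional to $e^{\iota_j}$.

Given $Y$ alone, the codewords are independent. Those with $j\ge2$ are standard normal, while $w_1=Y/2+G/\sqrt2$ with $G\sim N(0,I_k)$. Thus
$$\iota_1=\frac{\|Y\|^2-2k}8+\sum_{i=1}^k\Big(\frac{Y_iG_i}{\sqrt8}-\frac{G_i^2-1}4\Big)+o(1),$$
where the $o(1)$ term is deterministic.

Call $Y$ *typical* if $|\|Y\|^2-2k|\le8\sqrt k$ and $\sum_i|Y_i|^3\le20k$. By Chebyshev's and Markov's inequalities, this has probability at least $1/2$. Condition on a typical $Y$, and let $\mu$ be the law of $\iota_1$. Its mean is $O(\sqrt k)$, its variance is $(\|Y\|^2+k)/8$, and the third absolute moments of the summands total $O(k)$. By the Berry–Esseen theorem, its distribution function is uniformly within $O(k^{-1/2})$ of the matching normal one. So there are absolute constants $c_0,C_0>0$ with
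$$\mu([t,t+1])\le\frac{C_0}{\sqrt k}\quad(t\in\mathbb R),\qquad\mu([-t,0])\ge\frac{c_0t-C_0}{\sqrt k}\quad(0\le t\le\sqrt k),$$
and $\mu((-\infty,-\sqrt k])\ge2c_0$.

The conditional law of $w_1$ has density $(M-1)e^{\iota}$ relative to that of $w_2$. Hence, for every $F\ge0$,
$$\mathbb E\Big[\sum_{j\ge2}F(\iota_j)\,\Big|\,Y\Big]=\int F(t)e^{-t}\mu(dt).$$
Writing $S=\sum_{j\ge2}e^{\iota_j}$, we draw three consequences.

- The probability that $\iota_j\ge-\frac14\ln k$ for some $j\ge2$ is at most $2C_0k^{-1/4}$.
- The sum $\sum_{j\ge2}e^{\iota_j}\mathbf 1\{\iota_j\le-\sqrt k\}$ has mean at least $2c_0$ and variance at most $e^{-\sqrt k}$. So $S\ge c_0$ with probability $1-o(1)$.
- The mean of $S$ is $1$, so $S\le4$ with probability at least $3/4$.

With conditional probability at least $1/2$, therefore, $c_0\le S\le4$ and $\max_{j\ge2}\iota_j<-\frac14\ln k$. This event is conditionally independent of $\iota_1$. If also $\iota_1\in[-t,0]$ with $t\le\frac14\ln k$, then $\hat w=\theta$ and $p=e^{\iota_1}/(e^{\iota_1}+S)$. Consequently
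$$\mathbb P\Big(\hat w=\theta,\ \frac{e^{-t}}5\le p\le\frac1{1+c_0}\Big)\ge\frac{c_0t-C_0}{4\sqrt k}.$$
For small $\gamma$, taking $t=(C_0+1)/c_0$ proves (b). Taking $t=\frac14\ln k$ proves (a), since $\mathbb P(\hat w=\theta,\ p\le1-\gamma)=\mathbb E[p\mathbf 1\{p\le1-\gamma\}]$.

For (c), a ball of squared radius $k/6$ has volume at most $(2\pi e/6)^{k/2}$, and so has standard Gaussian measure at most $(e/6)^{k/2}$. The probability that another codeword is this close to $\theta$ is at most $2(e/3)^{k/2}$. The deviation of $\|Z\|^2$ also has exponentially small probability. Decrease $\gamma$ if necessary. ∎

*Proof of Item 1.* Take $k=n$. When $p\le1-\gamma$ we have $\min(p,1-p)\ge\gamma p$. By (a) and (c), some fixed code with distinct words satisfies
$$\mathbb E\min(p,1-p)-\mathbb P(\text{bad})\ge\gamma^2\ln n/\sqrt n-e^{-\gamma n}. \tag{3}$$
Let $\mathcal A(Y)=\hat w$, which is least squares over this code.

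If the outcome is not bad, the loss is either $0$ or at least $1/6$. Also $r\le\sqrt{25/24}$, so $(1+r)/25<1/12$. Given any estimator $\mathcal E$, guess that $\hat w=\theta$ exactly when $\mathcal E<1/12$. This guess is correct unless the outcome is bad or $\mathcal E$ fails at accuracy $1/25$.

Every guess based on $Y$ errs with probability at least $\mathbb E\min(p,1-p)$. So the failure probability of $\mathcal E$, averaged over the codewords, is at least (3). The same bound then holds for some codeword. ∎

*Proof of Item 2.* Take $k=\lfloor n^{2/3}\rfloor$. By (b), (c) and Markov's inequality, some fixed code satisfies
$$\mathbb P(\gamma\le p\le1-\gamma)\ge\frac\gamma{2\sqrt k},\qquad\mathbb P(\text{bad})\le e^{-\gamma k/2}.$$
Form $\theta$ from $\lfloor n/k\rfloor\ge\sqrt k/2$ independent uniform codewords, padded with zeros. The blocks are also independent under the posterior. With probability $1-o(1)$, no block is bad.

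Call a block *ambiguous* if $\gamma\le p\le1-\gamma$ and its residual norm $d=\|Y_{\rm block}-\hat w\|$ satisfies $|d^2-k|\le k/24$. If the first condition holds and the second fails, the block is bad with posterior probability at least $\gamma$. That case therefore has probability at most $e^{-\gamma k/2}/\gamma$. So each block is ambiguous with probability at least $\gamma/(3\sqrt k)$, and some block is ambiguous with probability at least $1-e^{-\gamma/6}$.

Let $J$ be the first ambiguous block. Let $u$ equal $(Y_J-\hat w)/d$ on that block and zero elsewhere. If there is no such block, put $u=e_1$. Define $\mathcal A(y)=y+\sqrt n\,u(y)$.

When $J$ exists, $\langle u,Z\rangle=d-\Delta$, where $\Delta=\langle u_J,\theta_J-\hat w\rangle$. If $\hat w=\theta_J$, then $\Delta=0$. Otherwise, provided the block is not bad,
$$\Delta=\frac{d^2+\|\theta_J-\hat w\|^2-\|Z_J\|^2}{2d}\ge\frac{k}{24d}\ge\frac{\sqrt k}{25}.$$

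Put $\varepsilon=\sqrt{k/n}/100$. With probability $1-o(1)$ we have $|\|Z\|^2/n-1|\le\varepsilon$. By (1), an estimate of the loss within $2\varepsilon$ then determines $2\Delta/\sqrt n$ within $3\varepsilon$. This quantity is either $0$ or at least $8\varepsilon$, so the estimate decides whether $\hat w=\theta_J$.

On an ambiguous block, every such decision errs with posterior probability at least $\gamma$. Hence every estimator fails with probability at least $\gamma(1-e^{-\gamma/6})-o(1)$ for some $\theta$. ∎

## Appendix E: Proof of Theorem 3

### E.1 A Simple Zero Prevents Estimation

Let $\omega$ be a simple zero, so that $\omega\ne0$, and put $\beta=|\hat\varphi'(\omega)|$. Choose $\alpha$ with $e^{i\alpha}\mathbb E[Z_1e^{i\omega Z_1}]=\beta$, and define
$$\mathcal A(y)_j=y_j+\cos(\omega y_j+\alpha).$$
Then $r\le1$.

Let $\Lambda\ge n^2$ be a multiple of $2\pi/|\omega|$. Draw a uniform sign $S$. Given $S$, draw the $\theta_j$ independently with density $(1+S\cos\omega x)/\Lambda$ on $[0,\Lambda]$. Given $S$, we have $\mathbb Ee^{i\omega\theta_j}=S/2$ and $\mathbb Ee^{2i\omega\theta_j}=0$. Therefore
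$$\mathbb E\big[(Z_j+\cos(\omega Y_j+\alpha))^2\mid S\big]=\sigma^2+\tfrac12+S\beta .$$
The law of these summands does not depend on $\Lambda$, so the loss converges in probability to the right-hand side. If $2\varepsilon<\beta$, an accurate estimate thus reveals $S$, outside an event of probability $o(1)$.

The two conditional densities of $Y_j$ differ by $\frac2\Lambda\,\varphi*(\cos(\omega\,\cdot)\mathbf 1_{[0,\Lambda]})$. Since $\varphi*\cos(\omega\,\cdot)=0$, at points of $[0,\Lambda]$ we may replace the indicator by minus that of its complement. Integrating separately inside and outside $[0,\Lambda]$ bounds the $L^1$ norm of the difference by $4\mathbb E|Z_1|/\Lambda$.

The two laws of $Y$ are therefore at total variation distance $O(1/n)$. Every guess of $S$ errs with probability at least $1/2-o(1)$, which proves the last statement of the theorem. ∎

### E.2 Without Simple Zeros, Estimation Is Possible

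Assume that $\varphi>0$ and that $\hat\varphi$ has no simple zero.

**Lemma 5.** *For every $\eta>0$ there is a real $\kappa\in L^1(\mathbb R)$ with $\int|z\varphi(z)-(\varphi*\kappa)(z)|\,dz\le\eta$.*

*Proof.* We use the Carlson–Beurling inequality: a compactly supported $C^1$ function $g$ is the Fourier transform of an integrable function of $L^1$ norm at most $C\|g\|_2^{1/2}\|g'\|_2^{1/2}$.

Let $N$ be the zero set of $\hat\varphi$. The transform of $z\varphi(z)$ is $-i\hat\varphi'$, which is $C^1$ and vanishes on $N$. Convolve $z\varphi(z)$ with an approximate identity whose transform is smooth and compactly supported. This gives a function within $\eta/2$ of $z\varphi(z)$ in $L^1$, whose transform $g$ is $C^1$, compactly supported, and zero on $N$.

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ within distance $\rho$ of $N$, vanishes beyond distance $3\rho$, and has $|\chi'|\le C/\rho$. If $N$ is empty, take $\chi=0$. As $\rho\to0$, we have $g\chi=O(\rho)$ and $(g\chi)'=O(1)$, on a fixed compact set. So the inverse transform of $g\chi$ has $L^1$ norm $O(\sqrt\rho)$, which is below $\eta/2$ for small $\rho$.

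Finally, $g(1-\chi)/\hat\varphi$ is $C^1$ and compactly supported, so it is the transform of an integrable function. Take $\kappa$ to be the real part of that function. ∎

**Lemma 6.** *There is a sequence $\zeta_n\to0$, depending only on $\varphi$, with the following property. For every finitely supported prior, every index $j$, and every $Q=q(Z_j)$ with $|q|\le1$,*
$$\frac1{n-1}\sum_{i\ne j}\mathbb E\big|\operatorname{Cov}(Z_i,Q\mid Y)\big|\le\zeta_n .$$

*Proof.* Let $m(y)=\mathbb E[Q\mid Y=y]\in[-1,1]$. Fix $a\in\mathbb R$, and let $I$ be an independent uniform index different from $j$. The law of $Z+ae_I$ has density
$$D(z)=\frac1{n-1}\sum_{i\ne j}\frac{\varphi(z_i-a)}{\varphi(z_i)}$$
relative to the law of $Z$. This step uses positivity. By the $L^1$ law of large numbers, $\gamma_n(a):=\mathbb E|D(Z)-1|\to0$. Also $\gamma_n(a)\le2$.

The shift leaves $Q$ unchanged, and the squared errors below lie in $[0,4]$. Hence
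$$\mathbb E\big(Q-m(Y+ae_I)\big)^2\le\mathbb E\big(Q-m(Y)\big)^2+4\gamma_n(a).$$
Since $Q-m(Y)$ is orthogonal to all bounded functions of $(Y,I)$, this says that
$$\mathbb E\big(m(Y)-m(Y+ae_I)\big)^2\le4\gamma_n(a). \tag{4}$$

For $i\ne j$, let $h_i(Y)$ be the sign of $\operatorname{Cov}(Z_i,Q\mid Y)$. Then
$$\mathbb E|\operatorname{Cov}(Z_i,Q\mid Y)|=\mathbb E\big[Z_i\,h_i(Y)(Q-m(Y))\big].$$
In the integral over $Z_i$, replace $z\varphi(z)$ by $\varphi*\kappa$ from Lemma 5. This changes the value by at most $2\eta$, and gives
$$\int\kappa(a)\,\mathbb E\big[h_i(Y+ae_i)\big(Q-m(Y+ae_i)\big)\big]\,da .$$
By conditioning on $Y$, we may replace $Q$ here by $m(Y)$. Average over $i$ and apply (4). The quantity in the lemma is then at most
$$2\eta+2\int|\kappa(a)|\sqrt{\gamma_n(a)}\,da .$$
The integral tends to zero by dominated convergence, and does not depend on the prior, $j$ or $q$. Since $\eta$ is arbitrary, the lemma follows. ∎

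*Completion of the proof.* All $o(\cdot)$ terms below are uniform over finitely supported priors and direction rules. Fix $b>0$, and set
$$\bar Z_j=Z_j\mathbf 1\{|Z_j|\le b\},\qquad\Gamma_{ij}=\operatorname{Cov}(Z_i,\bar Z_j\mid Y),\qquad s_i^2=\mathbb E[Z_i^2\mid Y].$$
We have $|\Gamma_{ij}|\le bs_i$. So for every $K>0$,
$$\mathbb E\Gamma_{ij}^2\le Kb\,\mathbb E|\Gamma_{ij}|+b^2\,\mathbb E\big[Z_i^2\mathbf 1\{s_i>K\}\big].$$
The last term tends to zero uniformly as $K\to\infty$, because $\mathbb P(s_i>K)\le\sigma^2/K^2$ and $Z_i^2$ has a fixed integrable law. By Lemma 6, the average of $\mathbb E|\Gamma_{ij}|$ over $i\neq j$ is at most $b\zeta_n$. The diagonal contributes at most $nb^2\sigma^2$. Hence $\mathbb E\|\Gamma\|_F^2=o(n^2)$, where $\|\cdot\|_F$ is the Frobenius norm.

Now
$$\operatorname{Var}(\langle u,Z\rangle\mid Y)=u^\top\Gamma u+\operatorname{Cov}\big(\langle u,Z\rangle,\langle u,Z-\bar Z\rangle\mid Y\big).$$
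By Cauchy–Schwarz,
$$\mathbb E\operatorname{Var}(\langle u,Z\rangle\mid Y)\le o(n)+n\sigma\big(\mathbb E[Z_1^2\mathbf 1\{|Z_1|>b\}]\big)^{1/2}.$$
Since $b$ is arbitrary, the left-hand side is $o(n)$. Lemma 1 with squared loss, Markov's inequality and (2) give $\delta_n(\varepsilon)\to0$. ∎

## Appendix F: Proof of Theorem 4

**The noise.** Let $Z_i=B_i+U_i$, where $B_i$ is uniform on $\{0,1,3\}$ and $U_i$ is independent with the symmetric triangular density on $(-\frac12,\frac12)$. Then
$$\hat\varphi(\omega)=\frac{1+e^{i\omega}+e^{3i\omega}}3\left(\frac{\sin(\omega/4)}{\omega/4}\right)^2 .$$
The first factor could vanish only if its three terms were the three distinct cube roots of unity. That is impossible, because $e^{i\omega}$ being a cube root forces $e^{3i\omega}=1$. Thus every real zero of $\hat\varphi$ is double.

**The linear system.** Choose $k$ so that $\mu=3^n/5^k\in[4,20)$, and draw $H\in\mathbb F_5^{k\times n}$ uniformly. For $s\in\mathbb F_5^k$, let $N_s$ count the vectors $b\in\{0,1,3\}^n$ with $Hb=s$. Two distinct such vectors have the same image with probability $5^{-k}$, so
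$$\mathbb E\sum_s(N_s-\mu)^2\le3^n=\mu5^k .$$
The expected fraction of $s$ with $N_s\le1$ is therefore at most $\mu/(\mu-1)^2\le4/9$. It follows that
$$3^{-n}\,\mathbb E\,\#\{s:N_s\ge2\}\ge\frac5{9\mu}\ge\frac1{36}.$$

Let $F$ be the event that some $b\ne B$ in $\{0,1,3\}^n$, within Hamming distance $n/2$ of $B$, satisfies $Hb=HB$. Then $\mathbb P(F)\le2^n2^{n/2}5^{-k}=o(1)$. We may therefore fix $H$ with
$$3^{-n}\#\{s:N_s\ge2\}-\mathbb P(F)\ge1/36-o(1). \tag{5}$$

**The algorithm.** For each $s$, fix $b(s)\in\{0,1,3\}^n$, with $Hb(s)=s$ whenever $N_s\ge1$. Let $\bar y$ be the coordinatewise rounding of $y$, and put
$$\mathcal A(y)=\bar y-b(H\bar y).$$
Then $r\le7/2$. If $\theta\in\mathbb Z^n$ and $H\theta\equiv0\pmod 5$, then $\bar Y=\theta+B$ and $\mathcal A(Y)-\theta=B-b(HB)$. The loss is $0$ if $B=b(HB)$. Otherwise it is at least $1/2$, unless $F$ occurs. Since $(1+r)/20<1/4$, an estimate with accuracy $1/20$ decides, outside $F$, whether $B=b(HB)$.

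**Indistinguishability.** Draw $\theta$ uniformly from the solutions of $H\theta\equiv0$ in $\{1,\dots,5R\}^n$, where $R=n^2$. Reducing $\theta+B$ modulo $5R$ into this box changes it with probability at most $n/R$. Given $B$, the reduced vector is uniform on the solutions of $Hx\equiv HB$ in the box. The remainder $Y-\bar Y=U$ is independent of $(\theta,B)$. So, up to total variation distance $1/n$, the data reveal nothing about $B$ beyond $HB$.

Given $HB=s$, the vector $B$ is uniform over $N_s$ candidates. If $N_s\ge2$, any decision about whether $B=b(s)$ errs with probability at least $1/N_s$. The total error probability is thus at least $3^{-n}\#\{s:N_s\ge2\}-1/n$. By (5), every estimator fails with probability at least $1/36-o(1)$ for some $\theta$, and this exceeds $1/40$ for large $n$. ∎
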